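\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Asymptotically Optimal Source Privacy of\\ Gossip Protocols in General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Huang and Dai bounded the source anonymity of gossip protocols against an attacker who detects each transmission with probability $\alpha$. Their bounds use the size, the diameter and the decay centrality of the network. In this work, they are replaced by bounds that are tight, up to lower-order terms, in every connected network. We describe the possible laws of the first detected sender by a system of cut inequalities, and obtain from it a network parameter $\Gamma$ that can be computed by linear programming. The best pure privacy budget in the asynchronous setting satisfies $\alpha\Gamma\le e^{\epsilon}\le 11\Gamma\ln(11\Gamma)$. When degrees are subpolynomial, $\ln\Gamma$ is a sharp threshold: below it, the tolerance level $\delta$ of every protocol tends to $1$. In all networks, the best value of $1-\delta$ is determined up to a logarithmic factor, and the best prediction uncertainty up to a factor $32/\alpha$. A single protocol attains these guarantees, and for fixed $\alpha$ its spreading time is within a constant factor of that of standard gossip. The limit is evaluated for trees, rings, hypercubes and random regular graphs, and the results are extended to the synchronous setting and to unreliable links.
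\end{abstract}

\section{Introduction}
\noindent In a gossip protocol, informed nodes repeatedly pass a message to random neighbors. Most nodes hear the message second hand, so one may hope that its source is hard to find. This matters when the source is a whistle-blower or the sender of a payment, and many protocols have been designed with this aim \cite{crowds,fanti,dandelion}.

Bellet, Guerraoui and Hendrikx \cite{bellet} measured source anonymity by differential privacy \cite{dwork} and by prediction uncertainty. For complete networks containing curious nodes, they found the optimal guarantees and showed that a random walk, called private gossip, attains them. Jin, Huang and Dai \cite{jin} considered general networks and an attacker who detects each transmission with probability $\alpha$. Write $\beta=1-\alpha$. Their main theorem states that, in a connected network with $n$ nodes and diameter $D_G$, an asynchronous protocol with $(\epsilon,\delta)$-differential privacy and prediction uncertainty $c$ must satisfy
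\begin{equation}\label{old}
\delta\ge\alpha-e^{\epsilon}\min\Big\{\beta^{D_G},\frac{\beta}{n-1}\Big\},
\qquad
c\le\min_i\frac{C_\beta(i)}{\alpha},
\end{equation}
where $C_\beta(i)=\sum_{j\ne i}\beta^{\dist(i,j)}$ is the decay centrality. In the synchronous setting it gives $\delta\ge\alpha$ and $c=0$. They also gave formulas for the guarantees of private gossip. Later, Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych \cite{guerraoui} studied curious nodes in general networks. They proved lower bounds in terms of the number of curious nodes and the vertex connectivity, and privacy guarantees for cobra walks and Dandelion on regular expanders. Their attacker differs from the one in \cite{jin}. To our knowledge, no earlier result identifies the best achievable privacy in an arbitrary network.

We do this, up to lower-order terms, for the attacker of \cite{jin}. The contributions are the following.
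\begin{enumerate}
\item We prove limits that hold for all protocols and imply (\ref{old}) in every network (Theorem~\ref{converse}). The resulting bound on $\epsilon$ can be larger by a factor of order $\ln n$, and the bound on $c$ can be smaller by a factor of order $n^2$. The bound on $\delta$ can approach $1$, whereas (\ref{old}) never exceeds $\alpha$.
\item We give a protocol that nearly meets all these limits at once (Theorem~\ref{achieve}). For fixed $\alpha$, this determines the optimal pure budget up to a factor $1+o(1)$ and the optimal $c$ up to a constant factor, uniformly over all connected networks. It also yields a sharp threshold for $\delta$ (Corollary~\ref{threshold}).
\item We compute the optimal budget for several standard networks (Theorem~\ref{examples}). On rings, private gossip is not optimal even to first order.
\item We show that these guarantees cost only a constant factor in spreading time (Theorem~\ref{speed}), and that wireless failures cannot lower the effective detection probability below $\alpha/(1+\alpha)$ (Theorem~\ref{wireless}).
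\end{enumerate}

Section~\ref{model} fixes the model and Section~\ref{main} contains the main results. Section~\ref{tradeoff} treats spreading time and wireless networks, and Section~\ref{end} lists what remains open. Proofs are in the appendices.

\section{System Model}\label{model}
\subsection{Gossip Protocol}
\noindent Let $G=(V,E)$ be a connected network with $V=\{0,\dots,n-1\}$ and $n\ge2$. Node $v$ has degree $d_v$, and the largest degree is $d_{\max}$. Put $A[v,u]=1/d_v$ if $u$ is a neighbor of $v$, and $A[v,u]=0$ otherwise. For $S\subseteq V$ and a vector $x$, we write $A[v,S]=\sum_{u\in S}A[v,u]$ and $x(S)=\sum_{u\in S}x(u)$.

Initially only the source is informed. A \emph{run} is a sequence of gossip actions $t=0,1,\dots$. In action $t$, an informed node $X_t$ informs a uniformly random neighbor $Y_t$, drawn afresh. The choice of $X_t$, and the decision to stop, may depend on the source, on a private random seed and on $Y_0,\dots,Y_{t-1}$. As in \cite[Definition~1]{bellet}, a \emph{gossip protocol} is a rule whose runs stop almost surely with all nodes informed.\footnote{It need not stop at the instant the last node is informed. This freedom is necessary for $\delta<\alpha$ even on a path, since otherwise one end would never transmit when the other end is the source.} In \emph{standard gossip}, all informed nodes keep transmitting. In \emph{private gossip}, $X_{t+1}=Y_t$.

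\subsection{Time Model}
\noindent In the asynchronous setting, each active node acts at the ticks of its own rate-one Poisson clock. In the synchronous setting, a possibly empty set of previously informed nodes acts in each round, and the source acts in round $0$. The setting is asynchronous unless stated otherwise.

\subsection{Threat Model}
\noindent Each action is detected with probability $\alpha\in(0,1)$, independently of the other detections and of the run. The attacker's \emph{view} is the ordered list of the senders of the detected actions. In the synchronous setting, the view is the set of pairs (sender, round) of the detected actions. The attacker knows the network and the protocol.

\subsection{Privacy Model}
\noindent Let $p^{(j)}$ denote the law of the view when the source is $j$.

\begin{Definition}[\cite{bellet,jin}]
A protocol is $(\epsilon,\delta)$-differentially private, where $\epsilon\ge0$, if $p^{(i)}(\mathcal S)\le e^\epsilon p^{(j)}(\mathcal S)+\delta$ for all nodes $i,j$ and all sets $\mathcal S$ of views. Its prediction uncertainty is
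\[
c=\inf_{i,\ \mathcal S:\ p^{(i)}(\mathcal S)>0}\ \frac{\sum_{j\ne i}p^{(j)}(\mathcal S)}{p^{(i)}(\mathcal S)}.
\]
\end{Definition}

We write $\epsilon^*(\delta)$ for the infimum of the budgets achievable with tolerance level $\delta$, and $c^*$ for the supremum of $c$. Both are taken over all gossip protocols on $G$.

\section{Optimal Privacy of Gossip Protocols in General Networks}\label{main}
\noindent The bounds (\ref{old}) come from the first detected sender, a statistic also used in \cite{dandelion,bellet}. We first find all the laws that this statistic can have. We then build a protocol for which the rest of the view adds little.

\subsection{General Gossip Protocols}
\begin{Definition}
For $j\in V$, let $\mathcal F_j$ be the set of probability vectors $x$ on $V$ such that
\begin{equation}\label{cut}
\alpha\,x(S)\le\beta\sum_{v\notin S}x(v)A[v,S]\qquad\text{for all }S\subseteq V\setminus\{j\}.
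\end{equation}
\end{Definition}

A \emph{token walk} is given by a stochastic matrix $K$ with $K[v,u]\le A[v,u]$ for $u\ne v$. Only the holder $v$ of the token acts. The recipient $u$ takes the token with probability $K[v,u]/A[v,u]$, and otherwise $v$ keeps it. The senders thus form a Markov chain with matrix $K$. The walk is \emph{acyclic} if the pairs $(v,u)$ with $u\neq v$ and $K[v,u]>0$ contain no directed cycle.

\begin{Lemma}\label{polytope}
For a probability vector $x$ on $V$, the following are equivalent.
\begin{enumerate}
\item[(a)] $x\in\mathcal F_j$.
\item[(b)] There is a flow $y$ with $0\le y(v,u)\le\beta x(v)A[v,u]$ whose net inflow at each $u\ne j$ is $\alpha x(u)$.
\item[(c)] Some infinite run from source $j$ satisfies $x(v)=\alpha\sum_{t\ge0}\beta^t\Pr[X_t=v]$ for all $v$. That is, $x$ is the law of its first detected sender.
\end{enumerate}
The run in (c) can be taken to be an acyclic token walk.
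\end{Lemma}
\begin{IEEEproof}See Appendix~\ref{appPolytope}.\end{IEEEproof}

\begin{Remark}
Linear descriptions of discounted occupation measures are standard for Markov decision processes \cite{puterman}. Here the natural state is the informed set, which takes exponentially many values, and the lemma reduces it to a single token. Related single-copy policies are known in opportunistic routing \cite{lott}.
\end{Remark}

\begin{Definition}
The \textbf{hiding cost} $\Gamma$, the \textbf{overlap} $\Phi(\epsilon)$ and the \textbf{cover mass} $\Lambda$ of $G$ are given by
\begin{align}
1/\Gamma&=\min_{j}\ \max_{x\in\mathcal F_j}\ \min_v x(v),\label{Gamma}\\
\Phi(\epsilon)&=\max_{(x_k)}\ \min_{i,j}\ \sum_v\min\{x_i(v),e^\epsilon x_j(v)\},\label{Phi}\\
\Lambda&=\max_{(x_k)}\ \min_i\ \sum_{j\ne i}x_j(i),\label{Lambda}
\end{align}
where $(x_k)$ ranges over the families with $x_k\in\mathcal F_k$ for every $k\in V$.
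\end{Definition}

By Lemma~\ref{polytope}(b), all three quantities are given by linear programs of polynomial size.

\begin{Lemma}\label{basic}
In every connected network,
\[
\max\Big\{n,\ \frac{n-1}{\beta},\ \beta^{-D_G}\Big\}\le\Gamma<\infty,\qquad
\Phi(\epsilon)\ge\min\Big\{1,\frac{e^\epsilon}{\Gamma}\Big\},\qquad
\frac{n-1}{\Gamma}\le\Lambda\le\beta .
\]
\end{Lemma}
\begin{IEEEproof}See Appendix~\ref{appPolytope}.\end{IEEEproof}

From now on, let $T=\lceil\alpha^{-1}\ln(4\Gamma)\rceil$. Since $\beta\le e^{-\alpha}$ and $4e<11$,
\begin{equation}\label{T}
\beta^T\le\frac1{4\Gamma},\qquad \alpha T\le\ln(11\Gamma).
\end{equation}

\begin{Theorem}\label{converse}
In either time setting, a gossip protocol with $(\epsilon,\delta)$-differential privacy and prediction uncertainty $c$ satisfies
\begin{equation}\label{conv1}
\delta\ge1-\Phi(\epsilon),\qquad c\le\Lambda/\alpha .
\end{equation}
Moreover, for every integer $r\ge0$,
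\begin{equation}\label{conv2}
1-\Phi(\epsilon)\ge\max\Big\{\alpha-\frac{e^\epsilon}{\Gamma},\ \ 1-\beta^{r+1}-(T+1)\Big(\frac{d_{\max}}{\beta}\Big)^{r}\frac{e^\epsilon}{\Gamma}\Big\}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{appConverse}.\end{IEEEproof}

\begin{Remark}
By Lemma~\ref{basic}, the first term in (\ref{conv2}) implies the bound on $\delta$ in (\ref{old}). The bound on $c$ in (\ref{old}) follows from $\Lambda\le\beta\le C_\beta(i)$. In particular, $c\le\beta/\alpha$ however large the decay centrality is.

The gap can be of order $n^2$. Attach a leaf $\ell$ to a node $w$ of a clique with $n-1$ nodes. Applying (\ref{cut}) to $\{\ell\}$ gives $x_j(\ell)\le\frac{\beta}{\alpha(n-1)}x_j(w)$ for $j\ne\ell$. Applying it to $\{w,\ell\}$ gives $x_j(w)\le\frac{\beta}{\alpha(n-2)}$ for $j\ne w,\ell$. Hence $c^*=O(1/n)$ for fixed $\alpha$, while (\ref{old}) allows $c$ of order $n$.
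\end{Remark}

\subsection{Handover Gossip Algorithm}
\noindent It is not enough to let each source run its optimal token walk, because the later part of the view may reveal which walk is being used. We therefore interrupt the walk and let the current holder start over as if it were the source.

A \emph{handover} from $j$ is a token walk from $j$, possibly chosen at random, that is stopped after a random number $\tau\le T$ of actions. A \emph{handover rule} specifies a handover from each node. Its matrix
\[
W[j,v]=\E\big[\beta^{\tau}\,\mathbf 1\{\text{the handover from $j$ ends at }v\}\big]
\]
gives the probability that the token passes from $j$ to $v$ with no action detected.

\begin{algorithm}[h]
\caption{Handover Gossip Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the source $j$ and a handover rule
\STATE $v\leftarrow j$
\WHILE{a fresh fair coin shows heads}
\STATE perform a fresh handover from $v$, and set $v$ to the node where it ends
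\ENDWHILE
\STATE run standard gossip as if $v$ were the only informed node, until this last stage has reached every node
\end{algorithmic}
\end{algorithm}

With probability $W[j,v]/2$, the first coin shows heads and the first handover ends at $v$ undetected. The rest of the run is then a fresh run from source $v$. Hence, as measures on views,
\begin{equation}\label{dom}
p^{(j)}\ \ge\ \frac12\sum_v W[j,v]\,p^{(v)} .
\end{equation}

\begin{Remark}
Relaying for a geometric number of steps is the idea of Crowds \cite{crowds}, and following it by a broadcast is the idea of Dandelion \cite{dandelion}. Inequality (\ref{dom}) adapts the secret spreading argument that \cite{jin} applies to private gossip. The new step is to choose the handovers so that (\ref{dom}) matches Theorem~\ref{converse}.
\end{Remark}

\begin{Theorem}\label{achieve}
Let $G$ be connected, fix $\epsilon\ge0$ and put $\Phi=\Phi(\epsilon)$. There is a handover rule for which Algorithm~\ref{alg} has all of the following properties.
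\begin{enumerate}
\item It is $(\epsilon_0,0)$-differentially private, where $e^{\epsilon_0}=11\Gamma\ln(11\Gamma)$.
\item It is both $(\epsilon,\delta_1)$- and $(\epsilon+\ln(2+\epsilon),\delta_2)$-differentially private, where
\[
1-\delta_1=\frac{\Phi}{16(\epsilon+\ln(11/\Phi))},\qquad
1-\delta_2=\frac{\Phi}{16\ln(11/\Phi)} .
\]
\item Its prediction uncertainty is at least $\Lambda/32$.
\end{enumerate}
For every $\eta\in(0,1)$, there is also a synchronous protocol that is $(\epsilon_0,\alpha+\eta)$-differentially private and satisfies item 2 with $1-\delta_1$ and $1-\delta_2$ multiplied by $\beta$.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{appAchieve}.\end{IEEEproof}

Item 2 says that every point of the curve $\delta=1-\Phi(\epsilon)$ is nearly achievable. Each of the exponents $\epsilon$ and $\ln\frac1{1-\delta}$ has to grow only by its own logarithm and an absolute constant. Combining the two theorems also gives the following.

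\begin{Corollary}\label{threshold}
In every connected network and for $0\le\delta<\alpha$,
\begin{equation}\label{sandwich}
(\alpha-\delta)\,\Gamma\le e^{\epsilon^*(\delta)}\le11\Gamma\ln(11\Gamma),\qquad
\frac{\Lambda}{32}\le c^*\le\frac{\Lambda}{\alpha}.
\end{equation}
Fix $\alpha$ and $\delta$, and take any sequence of connected networks with $n\to\infty$. Then
\begin{equation}\label{first}
\epsilon^*(\delta)=(1+o(1))\ln\Gamma
\end{equation}
if $\delta<\alpha$. If $\ln d_{\max}=o(\ln\Gamma)$, then (\ref{first}) holds for every $\delta\in[0,1)$, and it holds in the synchronous setting for every $\delta\in(\alpha,1)$.
\end{Corollary}
\begin{IEEEproof}See Appendix~\ref{appThreshold}.\end{IEEEproof}

\begin{Remark}
The degree condition holds if $d_{\max}=n^{o(1)}$ or if $D_G/\ln n\to\infty$. In such networks and for any fixed $\gamma\in(0,1)$, the budget $(1-\gamma)\ln\Gamma$ forces $\delta\to1$, while $(1+\gamma)\ln\Gamma$ eventually allows $\delta=0$.

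The condition cannot be dropped. In the complete network, let the source act once and let the recipient start standard gossip afresh. The view laws of any two sources share a part of mass $\beta\frac{n-2}{n-1}$. So $\epsilon^*(\delta)=0$ for fixed $\delta>\alpha$ and large $n$, although $\Gamma\ge n$.
\end{Remark}

\subsection{Specific Networks}
\noindent Let $\rho=\alpha/\beta$, and let $h$ be the binary entropy function in bits.

\begin{Theorem}\label{examples}
Suppose that $G$ is a tree. Root it at $j$, put $Z_v=1$ if $v$ has no children, and otherwise put
\begin{equation}\label{tree}
Z_v=\sum_{u}Z_u+\max\Big\{1,\ \rho\,d_v\max_u Z_u\Big\},
\end{equation}
where $u$ ranges over the children of $v$. Then $\Gamma$ is the largest value of $Z_j$ over all choices of the root $j$.

For fixed $\alpha$ and $n\to\infty$, the budget $\epsilon^*(0)$ is asymptotic to the entries of Table~\ref{tab}. For random regular graphs, $d\ge3$ is fixed and the statement holds with probability tending to $1$. The caterpillar is a path of $k$ nodes, each carrying $k$ additional leaves.
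\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{appExamples}.\end{IEEEproof}

\begin{table}[h]
\centering
\caption{Leading term of the optimal pure privacy budget}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Network & $\epsilon^*(0)$ & $\epsilon^*(0)$ at $\alpha=1/2$ & Bound (\ref{old}) at $\alpha=1/2$\\
\midrule
Complete & $\ln n$ & $\ln n$ & $\ln n$\\
Ring & $\frac n2\ln\frac{1+\alpha}{1-\alpha}$ & $\frac n2\ln3$ & $\frac n2\ln2$\\
Hypercube & $\frac{h(\min\{\beta,1/2\})}{\beta}\ln n$ & $2\ln n$ & $\ln n$\\
Random $d$-regular & $\frac{\ln(d/\beta-1)}{\ln(d-1)}\ln n$ & $\frac{\ln(2d-1)}{\ln(d-1)}\ln n$ & $\ln n$\\
Caterpillar & $\frac12\sqrt n\,\ln n$ & $\frac12\sqrt n\,\ln n$ & $\sqrt n\,\ln2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
Private gossip is not optimal on the ring. A simple random walk on the integers reaches a given neighbor of its starting point undetected with probability $\theta=(1-\sqrt{1-\beta^2})/\beta$. On the ring, a node at distance $\lfloor n/2\rfloor$ from the source is therefore the first detected sender with probability at most $2\theta^{\lfloor n/2\rfloor}$. This probability is at least $\alpha$ when that node is the source. So the pure budget of private gossip is at least
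\[
(1-o(1))\,\frac n2\ln\frac{1+\sqrt{\alpha(2-\alpha)}}{1-\alpha},
\]
which exceeds the optimum for every $\alpha\in(0,1)$. The ratio of the leading terms grows without bound as $\alpha\to0$.
\end{Remark}

\section{Privacy-Spreading Tradeoff and Wireless Networks}\label{tradeoff}
\noindent Private gossip needs the cover time of a random walk to inform all nodes. Algorithm~\ref{alg} does not pay this price. Let $T_{as}$ be the expected spreading time of asynchronous standard gossip from the worst source.

\begin{Theorem}\label{speed}
In every connected network, $\Gamma\le\alpha^{-1}e^{T_{as}/\beta}$. The expected running time of Algorithm~\ref{alg} is at most
\[
T_{as}+T\ \le\ \Big(1+\frac1{\alpha\beta}\Big)T_{as}+\frac{\ln(4/\alpha)}{\alpha}+1 .
\]
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{appSpeed}.\end{IEEEproof}

Next consider the wireless model of \cite{jin}. Each action fails to deliver the message with probability $f\in[0,1)$, and it is reported to the attacker with probability $\alpha(1-f)$. We take these events to be independent, and we let the sender learn whether the delivery succeeded.

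\begin{Theorem}\label{wireless}
In the wireless model, Theorem~\ref{converse} and the asynchronous privacy guarantees of Theorem~\ref{achieve} hold with $\alpha$ replaced throughout by
\[
\alpha_f=\frac{\alpha}{1+\alpha f}.
\]
For Theorem~\ref{achieve}, each action of Algorithm~\ref{alg} is repeated until it succeeds.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{appWireless}.\end{IEEEproof}

\begin{Remark}
The lower bounds on $\delta$ in \cite[Theorem~4]{jin} are at most $\alpha(1-f)$, so they vanish as $f\to1$. Theorem~\ref{wireless} gives $\delta\ge\frac{\alpha}{1+\alpha}-\frac{e^\epsilon}{n}$ for every $f$. The reason is that a failure forces the source to transmit again. For the values $\alpha=1/2$, $\epsilon=1$ and $n=10^5$ simulated in \cite{jin}, no amount of interference brings $\delta$ below $0.33$.
\end{Remark}

\section{Conclusions and Future Works}\label{end}
\noindent The source privacy that gossip can offer in a general network is governed by the cut inequalities (\ref{cut}). They give limits on $\epsilon$, $\delta$ and $c$ that a single fast protocol nearly attains.

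Several questions remain. We do not know whether the additive gap $\ln\ln\Gamma+\ln(1/\alpha)+O(1)$ in $\epsilon^*(0)$ can be closed. When $\delta\ge\alpha$ is fixed and the degree condition of Corollary~\ref{threshold} fails, our bounds on the budget match only after $1-\delta$ is changed by a constant factor. Finally, the handovers are computed from the whole topology, and it would be useful to know what local knowledge can achieve.

\appendices

\section{Proofs of Lemmas \ref{polytope} and \ref{basic}}\label{appPolytope}
\noindent We use the convention $\beta^\infty=0$ throughout the appendices.

\begin{IEEEproof}[Proof of Lemma~\ref{polytope}]
\emph{(c) implies (a).} Let $S\subseteq V\setminus\{j\}$, and let $\sigma$ be the first $t$ with $Y_t\in S$. No node of $S$ is informed before action $\sigma$, so $X_t\notin S$ for $t\le\sigma$. Therefore
\[
x(S)\le\E\Big[\alpha\sum_{t>\sigma}\beta^t\Big]=\beta\,\E[\beta^\sigma].
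\]
On the other hand,
\begin{equation}\label{entry}
\E[\beta^\sigma]\le\sum_{t\ge0}\beta^t\Pr[X_t\notin S,\ Y_t\in S]=\frac1\alpha\sum_{v\notin S}x(v)A[v,S].
\end{equation}
Together these give (\ref{cut}).

\emph{(a) implies (b).} Give each arc $(v,u)$ the capacity $\beta x(v)A[v,u]$. Add a sink, and join each $u\ne j$ to it by an arc of capacity $\alpha x(u)$. Consider a cut between $j$ and the sink, and let $S$ be the set of network nodes on the side of the sink. By (\ref{cut}), its capacity is
\[
\beta\sum_{v\notin S}x(v)A[v,S]+\alpha\,x\big(V\setminus(S\cup\{j\})\big)\ge\alpha\,x(V\setminus\{j\}).
\]
By the max-flow min-cut theorem, some flow from $j$ saturates all arcs into the sink. Its restriction to the network is $y$.

\emph{(b) implies (c).} Subtracting flow around directed cycles preserves (b), so we may assume that the support of $y$ is acyclic. For $u\ne v$, put $K[v,u]=y(v,u)/(\beta x(v))$ if $x(v)>0$, and $K[v,u]=0$ otherwise. Put the remaining mass of each row on the diagonal. This defines an acyclic token walk. Net inflows sum to zero, so the net inflow at $j$ is $\alpha x(j)-\alpha$. Hence, for every $u$,
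\[
\beta\,(xK)(u)=\beta x(u)+\sum_v y(v,u)-\sum_w y(u,w)=x(u)-\alpha\mathbf 1\{u=j\}.
\]
Iterating this identity gives $x(v)=\alpha\sum_{t\ge0}\beta^tK^t[j,v]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{basic}]
The sender $X_t$ is within distance $t$ of the source. By Lemma~\ref{polytope}(c), every $x\in\mathcal F_j$ thus satisfies
\begin{equation}\label{ball}
x\big(\{v:\dist(j,v)\ge r\}\big)\le\beta^r\quad\text{for all integers }r\ge0,\qquad\text{and in particular }x(j)\ge\alpha .
\end{equation}
Taking $r=1$ gives $\Gamma\ge(n-1)/\beta$. Taking $r=D_G$, with $j$ an end of a diameter, gives $\Gamma\ge\beta^{-D_G}$. Also $\Gamma\ge n$, because $x$ is a probability vector. The walk $K=A$ gives a positive vector in each $\mathcal F_j$, so $\Gamma<\infty$.

Choose $x_k\in\mathcal F_k$ with all entries at least $1/\Gamma$. This family shows that $\Lambda\ge(n-1)/\Gamma$. For the same family, each sum in (\ref{Phi}) is at least $\sum_v\min\{x_i(v),e^\epsilon/\Gamma\}\ge\min\{1,e^\epsilon/\Gamma\}$. Finally, (\ref{ball}) gives $\sum_i\sum_{j\ne i}x_j(i)\le n\beta$ for every family, so $\Lambda\le\beta$.
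\end{IEEEproof}

The next two proofs use truncated vectors. If $x\in\mathcal F_j$ is realized by the token walk $K$ and $m\ge1$, put
\[
x^{<m}(v)=\alpha\sum_{t<m}\beta^tK^t[j,v].
\]
The vector $x-x^{<m}$ is nonnegative and has total mass $\beta^m$.

\section{Proof of Theorem \ref{converse}}\label{appConverse}
\begin{IEEEproof}
Given a synchronous protocol, list its actions round by round, and by node label within each round. This is a protocol in the sense of Section~\ref{model}, and its asynchronous view is a function of the synchronous view. It therefore suffices to treat the asynchronous setting.

Let $F$ be the first entry of the view, with $F=0$ if the view is empty. Let $x_j$ be the law of $F$ when the source is $j$. Extend each run by letting node $0$, which is informed at termination, act forever. Then $F$ is the first detected sender of the extended run, so $x_j\in\mathcal F_j$ by Lemma~\ref{polytope}.

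By (\ref{Phi}), there are $i,j$ with $\sum_v\min\{x_i(v),e^\epsilon x_j(v)\}\le\Phi(\epsilon)$. Let $U=\{v:x_i(v)>e^\epsilon x_j(v)\}$. The event $\{F\in U\}$ gives
\[
\delta\ge x_i(U)-e^\epsilon x_j(U)=1-\sum_v\min\{x_i(v),e^\epsilon x_j(v)\}\ge1-\Phi(\epsilon).
\]
By (\ref{Lambda}), some $i$ has $\sum_{j\ne i}x_j(i)\le\Lambda$. Since $x_i(i)\ge\alpha$, the event $\{F=i\}$ gives $c\le\Lambda/\alpha$. This proves (\ref{conv1}).

For (\ref{conv2}), let $(x_k)$ now be a family attaining $\Phi(\epsilon)$, and let $j$ attain the outer minimum in (\ref{Gamma}). Every vector in $\mathcal F_j$ then has an entry that is at most $1/\Gamma$. For all $i\in V$ and $B\subseteq V$,
\begin{equation}\label{test}
\Phi(\epsilon)\le x_i(V\setminus B)+e^\epsilon x_j(B).
\end{equation}
Choose $i$ with $x_j(i)\le1/\Gamma$ and take $B=\{i\}$. Then $\Phi(\epsilon)\le\beta+e^\epsilon/\Gamma$, which is the first bound.

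For the second bound, let $B_i=\{v:\dist(i,v)\le r\}$, and let $K$ realize $x_j$. Consider the run from $j$ that follows $K$ for a number of actions uniform on $\{0,\dots,T-1\}$, and follows $A$ from then on. Let $x'\in\mathcal F_j$ be the law of its first detected sender. Counting only the continuations along one shortest path to $i$, we get, for every $i$,
\[
x'(i)\ge\frac\alpha T\sum_{t<T}\sum_{v\in B_i}\beta^tK^t[j,v]\Big(\frac{\beta}{d_{\max}}\Big)^{\dist(v,i)}
\ge\frac1T\Big(\frac{\beta}{d_{\max}}\Big)^{r}x_j^{<T}(B_i).
\]
Choose $i$ with $x'(i)\le1/\Gamma$. By (\ref{T}),
\[
x_j(B_i)\le x_j^{<T}(B_i)+\beta^T\le\frac{T+1}{\Gamma}\Big(\frac{d_{\max}}{\beta}\Big)^r .
\]
By (\ref{ball}), $x_i(V\setminus B_i)\le\beta^{r+1}$. Substituting both estimates into (\ref{test}) with $B=B_i$ gives the second bound.
\end{IEEEproof}

\section{Proof of Theorem \ref{achieve}}\label{appAchieve}
\begin{IEEEproof}
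If $\epsilon>\ln\Gamma$, then $\Phi(\epsilon)=\Phi(\ln\Gamma)=1$, and the claims follow from those for $\ln\Gamma$. So assume $\epsilon\le\ln\Gamma$. Then $\Phi\ge e^\epsilon/\Gamma$ by Lemma~\ref{basic}.

We construct four handover rules. Each handover of Algorithm~\ref{alg} uses one of them, chosen uniformly at random. Thus $W$ is entrywise at least one quarter of the matrix of each rule.

The first three rules have a common form. Given $x\in\mathcal F_j$, realized by $K$, and a \emph{horizon} $m\le T$, follow $K$ from $j$ for a number of actions uniform on $\{0,\dots,m-1\}$. The corresponding row of the matrix is
\begin{equation}\label{row}
\frac1m\sum_{t<m}\beta^tK^t[j,\cdot\,]=\frac{x^{<m}}{\alpha m}.
\end{equation}

\emph{Pure privacy.} The first rule uses the horizon $T$ and, at each node $j$, a vector of $\mathcal F_j$ with all entries at least $1/\Gamma$. By (\ref{row}) and (\ref{T}), for all $i,j$,
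\begin{equation}\label{minW}
\frac12W[j,i]\ge\frac18\cdot\frac{1/\Gamma-\beta^T}{\alpha T}\ge\frac{3}{32\,\Gamma\ln(11\Gamma)}\ge e^{-\epsilon_0}.
\end{equation}
Now (\ref{dom}) gives $p^{(j)}\ge e^{-\epsilon_0}p^{(i)}$, which is item 1.

\emph{Approximate privacy.} For $\epsilon'\ge0$ and nodes $i,j$, consider the measure
\[
\mu=\frac12\sum_v\min\{W[i,v],e^{\epsilon'}W[j,v]\}\,p^{(v)},
\]
and write $|\mu|$ for its total mass. By (\ref{dom}), $\mu\le p^{(i)}$ and $\mu\le e^{\epsilon'}p^{(j)}$. Hence, for every set $\mathcal S$ of views,
\begin{equation}\label{mu}
p^{(i)}(\mathcal S)\le\mu(\mathcal S)+1-|\mu|\le e^{\epsilon'}p^{(j)}(\mathcal S)+1-|\mu| .
\end{equation}
It remains to bound $|\mu|$ from below. The second and third rules use a family $(x_k)$ attaining $\Phi$, with the respective horizons
\[
T_1=\Big\lceil\frac{\epsilon+\ln(4/\Phi)}{\alpha}\Big\rceil,\qquad
T_2=\Big\lceil\frac{\ln(4/\Phi)}{\alpha}\Big\rceil .
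\]
Since $\Phi\ge e^\epsilon/\Gamma$, we have $T_2\le T_1\le T$. Let $m\in\{T_1,T_2\}$, and take any $\epsilon'\ge\epsilon+\ln(T_1/m)$. By (\ref{row}),
\[
W[i,v]\ge\frac{x_i^{<m}(v)}{4\alpha m},\qquad
e^{\epsilon'}W[j,v]\ge\frac{e^\epsilon x_j^{<T_1}(v)}{4\alpha m}.
\]
Both $\beta^m$ and $e^\epsilon\beta^{T_1}$ are at most $\Phi/4$. Therefore
\[
|\mu|\ge\frac1{8\alpha m}\Big(\sum_v\min\{x_i(v),e^\epsilon x_j(v)\}-\beta^m-e^\epsilon\beta^{T_1}\Big)\ge\frac{\Phi}{16\alpha m}.
\]
For $m=T_1$, take $\epsilon'=\epsilon$. Since $\alpha T_1\le\epsilon+\ln(11/\Phi)$, this gives $\delta_1$. For $m=T_2$, note that $T_2\ge1/\alpha>1$, so
\[
T_1\le T_2+\epsilon/\alpha+1\le(2+\epsilon)T_2 .
\]
We may thus take $\epsilon'=\epsilon+\ln(2+\epsilon)$. Since $\alpha T_2\le\ln(11/\Phi)$, this gives $\delta_2$ and proves item 2.

\emph{Prediction uncertainty.} A uniform stopping time would lose a logarithmic factor here. Instead, each node stops a fraction of the tokens that reach it, and uses its own handover to replace the mass that it stops.

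Let $(x_k)$ attain $\Lambda$, and let $K_k$ be an acyclic token walk realizing $x_k$. Put $b_k(u)=\E[\beta^H]$, where $H\ge0$ is the hitting time of $u$ for the walk $K_k$ started at $k$. Since $\alpha\sum_{t\ge H}\beta^t=\beta^H$, we have $x_k(u)\le b_k(u)$. Hence
\[
s(u)=\frac{\Lambda}{\sum_{k\ne u}b_k(u)}\in(0,1].
\]
Let $q=1/(1+\Lambda)$. The fourth rule, started at $j$, first chooses a label. The label is $j$ with probability $q$, and it is $k\ne j$ with probability $q\,s(j)b_k(j)$. These probabilities sum to $q+q\Lambda=1$. A token with label $k$ follows $K_k$ from $j$. Whenever it moves into a node $u$ from another node, it stops with probability $s(u)$. We first analyze this rule with no limit on the number of actions, and call its matrix $W^\infty$. A token that never stops contributes zero.

Fix a label $k$. For $u\ne v$, let
\[
g(v,u)=\frac{\beta K_k[v,u]}{1-\beta K_k[v,v]} .
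\]
This is the probability that a token at $v$ makes its next move to $u$, with no action detected in the meantime. By acyclicity, each node is entered at most once. So $b_k(k)=1$ and
\begin{equation}\label{brec}
b_k(u)=\sum_{v\ne u}b_k(v)g(v,u)\qquad(u\ne k).
\end{equation}
Let $a(u)$ be the sum, over all starting nodes, of the probability that the label is $k$ and the token moves into $u$ undetected. Tokens with label $k$ start and stay at nodes reachable from $k$ under $K_k$. By acyclicity none of them moves into $k$, so $a(k)=0$. A token leaving $v\ne k$ either entered $v$ and was not stopped, or started at $v$. Therefore, for $u\ne k$,
\[
a(u)=q\,g(k,u)+\sum_{v\ne k,u}\big[(1-s(v))a(v)+q\,s(v)b_k(v)\big]g(v,u).
\]
If $a(v)=q\,b_k(v)$, then the bracket equals $q\,b_k(v)$. Induction along a topological order of $K_k$, together with (\ref{brec}), gives $a(u)=q\,b_k(u)$ for all $u\ne k$. Summing the stopped mass over all labels,
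\[
\sum_jW^\infty[j,u]=s(u)\,q\sum_{k\ne u}b_k(u)=\frac{\Lambda}{1+\Lambda}\ge\frac\Lambda2 .
\]
A token never re-enters its starting node, so $W^\infty[u,u]=0$.

Now force the handover to stop after $T$ actions. This lowers each entry of the matrix by at most $\beta^T$. By (\ref{T}) and Lemma~\ref{basic}, $(n-1)\beta^T\le\Lambda/4$. Including the factor $1/4$ for the choice of rule, we obtain $\sum_{j\ne u}W[j,u]\ge\Lambda/16$. By (\ref{dom}),
\[
\sum_{j\ne u}p^{(j)}\ge\frac{\Lambda}{32}\,p^{(u)}\qquad\text{for every }u,
\]
which is item 3.

\emph{The synchronous setting.} The source acts in round $0$ and keeps the token. The later rounds are grouped into epochs of $T$ rounds. The protocol is silent for $N$ epochs, where $\Pr[N=m]=\eta(1-\eta)^m$ for $m\ge0$. It then runs Algorithm~\ref{alg}, with synchronous standard gossip as the last stage. Each handover makes one action per round and is padded with silent rounds to fill exactly one epoch.

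Let $P_j$ be the law of the view from round $1$ onwards, and let $P_j^+$ be the law of the same view delayed by one epoch. An undetected handover looks like one more silent epoch, so
\begin{equation}\label{syncdom}
P_j\ge\frac12\sum_vW[j,v]\,P_v^+ .
\end{equation}
Given $N\ge1$, the variable $N-1$ has the law of $N$. Hence $P_i(\mathcal S)\le\eta+P_i^+(\mathcal S)$, and this is at most $\eta+e^{\epsilon_0}P_j(\mathcal S)$ by (\ref{minW}) and (\ref{syncdom}). Round $0$ is undetected with probability $\beta$, independently of the rest. Regarding $P_j$ as a law on views with no entry in round $0$, we get $p^{(j)}\ge\beta P_j$ and
\[
p^{(i)}(\mathcal S)\le\alpha+\beta P_i(\mathcal S)\le\alpha+\eta+e^{\epsilon_0}p^{(j)}(\mathcal S).
\]
Finally, $p^{(j)}\ge\frac\beta2\sum_vW[j,v]P_v^+$. So (\ref{mu}) holds with $p^{(v)}$ replaced by $\beta P_v^+$ in the definition of $\mu$, which multiplies $|\mu|$ by $\beta$.
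\end{IEEEproof}

\section{Proof of Corollary \ref{threshold}}\label{appThreshold}
\begin{IEEEproof}
The bounds (\ref{sandwich}) follow from (\ref{conv1}), the first term of (\ref{conv2}), and items 1 and 3 of Theorem~\ref{achieve}. Since $\Gamma\ge n\to\infty$, they imply (\ref{first}) for $\delta<\alpha$.

For general $\delta<1$, choose $r$ with $\beta^{r+1}\le(1-\delta)/2$. This choice depends only on $\alpha$ and $\delta$. In either time setting, the second term of (\ref{conv2}) gives
\[
e^{\epsilon^*(\delta)}\ge\frac{(1-\delta)\,\Gamma}{2(T+1)}\Big(\frac{\beta}{d_{\max}}\Big)^r .
\]
Thus $\epsilon^*(\delta)\ge\ln\Gamma-O(\ln d_{\max}+\ln\ln\Gamma)$. Theorem~\ref{achieve} gives $\epsilon^*(\delta)\le\epsilon_0$, where in the synchronous setting we take $\eta=\delta-\alpha$.
\end{IEEEproof}

\section{Proof of Theorem \ref{examples}}\label{appExamples}
\begin{IEEEproof}
Conditions (a) and (b) of Lemma~\ref{polytope} are unchanged by scaling, apart from the normalization of $x$. Hence $\Gamma=\max_j\Gamma_j$, where $\Gamma_j$ is the least value of $z(V)$ over the vectors $z$ with all entries at least $1$ that satisfy
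\begin{equation}\label{cone}
\rho\,z(S)\le\sum_{v\notin S}z(v)A[v,S]\qquad\text{for all }S\subseteq V\setminus\{j\}.
\end{equation}
To verify (\ref{cone}), it suffices to exhibit a flow as in (b) with $z$ in place of $x$.

\emph{Trees.} Take a spanning tree of any connected $G$, rooted at $j$, and define $Z_v$ by (\ref{tree}) using the degrees in $G$. Put $z(v)=Z_v-\sum_uZ_u$, and send flow $\alpha Z_u$ from $v$ to each child $u$. Then $z(v)\ge1$ and $\alpha Z_u\le\beta z(v)/d_v$. The net inflow at $v\ne j$ is $\alpha z(v)$. So $\Gamma_j\le Z_j$.

If $G$ is itself a tree and $S$ is the subtree of a child $u$ of $v$, then (\ref{cone}) reads $z(v)\ge\rho d_vz(S)$. By induction from the leaves, every feasible $z$ gives mass at least $Z_v$ to the subtree of $v$. So $\Gamma_j=Z_j$.

\emph{Distance layers.} Let $V_0,\dots,V_R$ be the nonempty sets of nodes at distance $0,\dots,R$ from $j$. Write $V_{\ge r}=V_r\cup\dots\cup V_R$, and put $\pi_r=\max_{v\in V_r}A[v,V_{r+1}]$ for $r<R$. Applying (\ref{cone}) to $V_{\ge r+1}$ gives $z(V_{\ge r})\ge(1+\rho/\pi_r)z(V_{\ge r+1})$. Therefore
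\begin{equation}\label{layers}
\Gamma_j\ge|V_{\ge r}|\prod_{l<r}\Big(1+\frac\rho{\pi_l}\Big)\ge M_r,\qquad\text{where }M_r=|V_r|\prod_{l<r}\Big(1+\frac\rho{\pi_l}\Big).
\end{equation}
Suppose that the numbers of neighbors that a node of $V_r$ has in $V_{r-1}$, $V_r$ and $V_{r+1}$ depend only on $r$. Put $L_{R+1}=0$, $L_R=|V_R|$, and $L_r=|V_r|+(1+\rho/\pi_r)L_{r+1}$ for $r<R$. Spread the mass $L_r-L_{r+1}\ge|V_r|$ evenly over $V_r$. Spread the flow $\alpha L_{r+1}$ evenly over the arcs from $V_r$ to $V_{r+1}$. These arcs have equal capacities, which sum to $\beta\pi_r(L_r-L_{r+1})\ge\alpha L_{r+1}$. So (b) holds, and $\Gamma_j\le L_0=\sum_rM_r$. In this case,
\begin{equation}\label{dr}
\max_rM_r\le\Gamma_j\le(R+1)\max_rM_r .
\end{equation}

\emph{The table.} By Corollary~\ref{threshold}, it suffices to estimate $\ln\Gamma$. The first three rows follow from (\ref{dr}). In the complete network, $R=1$ and $M_1=(n-1)/\beta$. In the ring, $R=\lfloor n/2\rfloor$, $|V_r|\le2$, $\pi_0=1$, and $\pi_r=1/2$ for $0<r<R$. Moreover $1+2\rho=(1+\alpha)/(1-\alpha)$. In the hypercube with $n=2^m$, we have $|V_r|=\binom mr$ and $\pi_l=(m-l)/m$. Since $1+\rho=1/\beta$,
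\[
M_r=\binom mr\prod_{l<r}\frac{m/\beta-l}{m-l}=\binom{m/\beta}{r}.
\]
By Stirling's formula, the maximum over $r\le m$ is $2^{(m/\beta)h(\min\{\beta,1/2\})+O(\ln m)}$.

Now let $G$ be $d$-regular with $d\ge3$, and put $\lambda=d-1+\rho d=d/\beta-1>2$. We have $\pi_l\le(d-1)/d$ for $l\ge1$. At most $3(d-1)^{r-1}$ nodes are at distance less than $r$ from $j$. Taking $r-1=\lfloor\log_{d-1}(n/6)\rfloor$ in (\ref{layers}) gives
\[
\Gamma\ge\frac n2\Big(\frac{\lambda}{d-1}\Big)^{r-1},\qquad\text{so}\qquad\ln\Gamma\ge\ln\lambda\cdot\log_{d-1}n-O(1).
\]
On a breadth-first spanning tree, (\ref{tree}) gives $Z_v\le1+\lambda\max_uZ_u$ for $v\ne j$, and the same with $\lambda+1$ at the root. Hence $\Gamma=O(\lambda^{D_G})$. For fixed $d\ge3$, a random $d$-regular graph has diameter $(1+o(1))\log_{d-1}n$ with probability tending to $1$ \cite{bollobas}. This proves the fourth row.

The caterpillar has $n=k(k+1)$ nodes, diameter $k+1$ and degrees at most $k+2$. For any root, (\ref{tree}) gives $Z_v\le1+\beta^{-1}(k+2)\max_uZ_u$. If the root is an end of the path, then $Z_v\ge\rho k\max_uZ_u$ at each of the $k$ path nodes, so $\Gamma\ge(\rho k)^k$. Therefore $\ln\Gamma=k\ln k+O(k)$, which proves the last row.
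\end{IEEEproof}

\section{Proof of Theorem \ref{speed}}\label{appSpeed}
\begin{IEEEproof}
In standard gossip, an informed node $v$ contacts each neighbor $u$ according to an independent Poisson process of rate $A[v,u]$. Let $w_{vu}$ be the delay between the time $v$ is informed and its first contact with $u$. These delays are independent exponential variables, and
\[
\E[e^{-w_{vu}/\beta}]=\frac{A[v,u]}{A[v,u]+1/\beta}\le\beta A[v,u].
\]
With source $j$, the time $H_i$ at which $i$ is informed is the least total delay along a simple path from $j$ to $i$. We apply Jensen's inequality and then bound the maximum over paths by a sum:
\[
e^{-T_{as}/\beta}\le\E[e^{-H_i/\beta}]\le\sum_{t\ge0}\beta^tA^t[j,i]=\frac{x(i)}{\alpha},
\]
where $x\in\mathcal F_j$ is realized by $K=A$. This holds for all $i$ and $j$, so $\Gamma\le\alpha^{-1}e^{T_{as}/\beta}$.

Algorithm~\ref{alg} performs one handover in expectation. A handover has at most $T$ actions, each taking mean time $1$. The last stage takes expected time at most $T_{as}$. The stated bound follows from $T\le\alpha^{-1}\ln(4\Gamma)+1$.
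\end{IEEEproof}

\section{Proof of Theorem \ref{wireless}}\label{appWireless}
\begin{IEEEproof}
Put $\alpha'=\alpha(1-f)$ and $\beta'=1-\alpha'$. Then $\alpha+\beta'=1+\alpha f$, so $1-\alpha_f=\beta'/(1+\alpha f)$.

Let $x$ be the law of the first reported sender of a run from $j$, extended as in Appendix~\ref{appConverse}. Repeat the first step of the proof of Lemma~\ref{polytope} with $\alpha'$ and $\beta'$, where $\sigma$ is now the first successful delivery into $S$. The right-hand side of (\ref{entry}) gains a factor $1-f$. Hence
\[
\alpha'x(S)\le\beta'(1-f)\sum_{v\notin S}x(v)A[v,S].
\]
Dividing by $(1-f)(1+\alpha f)$ gives exactly (\ref{cut}) with parameter $\alpha_f$. Once this is known, the proof of Theorem~\ref{converse} uses only properties of the sets $\mathcal F_j$, so it applies with $\alpha_f$.

For Theorem~\ref{achieve}, replace each action by a block of attempts that ends at the first success. The recipient of the block is a uniformly random neighbor. Independently of the recipient and of the other blocks, no attempt in the block is reported with probability
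\[
\sum_{m\ge1}f^{m-1}(1-f)(\beta')^m=\frac{(1-f)\beta'}{1-f\beta'}=\frac{\beta'}{1+\alpha f}=1-\alpha_f .
\]
So (\ref{dom}) holds with $W$ computed for the parameter $\alpha_f$, and items 1--3 follow as in Appendix~\ref{appAchieve}.
\end{IEEEproof}

\end{document}
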